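# Negative Sampling in Very Large Demand Systems: Efficiency With and Without Quantity Caps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanier, Large and Quah estimate a logit model of bundle demand by comparing each purchased bundle with a few simulated ones, and they prove consistency. We bound the factor by which the asymptotic variance of their estimator can exceed that of maximum likelihood. We use their quasi-linear model, with $L$ goods, $K$ latent attributes, and marginal utilities that fall by at most $\kappa$ per unit.

If quantities are unrestricted, one simulated bundle per observation holds this factor to $e^{\kappa}$ times a polynomial in $L$ and basket size. If quantities are capped, then for any fixed cap and any fixed $\kappa>0$ the worst case is $\exp(\Theta(\sqrt K))$, up to a polynomial in $L$. For large $\kappa$ and $K$ the two exponents are $\kappa$ and $\kappa\sqrt K$, and both leading constants are sharp.

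The lower bounds cover every sampling rule that satisfies their symmetry condition, even one designed with knowledge of the true parameters, unless the number of simulated bundles per observation is exponential in $K$.

JEL classification: C13, C35, D12
Keywords: discrete choice, negative sampling, asymptotic efficiency, bundle demand

## 1 Introduction

We ask how much precision is given up when a very large demand system is estimated by negative sampling. In the model of Lanier, Large and Quah (2022), henceforth LLQ, a consumer makes a logit choice among bundles, and utility is quadratic in $K$ latent attributes. LLQ avoid summing over all bundles by hiding each purchase in a small random *signal set* and maximizing the likelihood conditional on that set. They prove consistency and leave inference open.

The natural next step would be a guarantee of efficiency. We measure its failure by the *loss*: the largest ratio of the estimator's asymptotic variance to that of maximum likelihood. Let the *curvature* $\kappa$ bound the fall in a good's marginal utility from one unit to the next. Under quasi-linear preferences, and up to factors polynomial in the number of goods and basket size, the best possible guarantees are as follows.

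| Quantities | Fixed $\kappa>0$, large $K$ | Large $\kappa$ and $K$ |
|---|---|---|
| unrestricted | no dependence on $K$ | $\exp((1+o(1))\,\kappa)$ |
| capped at a fixed level | $\exp(\Theta(\sqrt K))$ | $\exp((1+o(1))\,\kappa\sqrt K)$ |

One simple rule attains every entry: add or remove one unit of one random good. No rule in LLQ's class does better unless it simulates exponentially many bundles in $K$. Both rows bear on LLQ. Their theory has unrestricted quantities, but their opening example caps quantities at one and their computations cap simulated quantities at six.

An example conveys the mechanism. A household makes two kinds of trip. On a quick trip it buys almost nothing. On a weekly trip it buys one brand from each of many categories. Suppose that the relative probabilities of buying $y$ cartons of milk are these:

| $y$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| quick trip | $1$ | $e^{-\kappa}$ | $e^{-3\kappa}$ | $e^{-6\kappa}$ |
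| weekly trip | $e^{-\kappa}$ | $1$ | $1$ | $e^{-\kappa}$ |
| $T=y(3-y)/2$ | 0 | 1 | 1 | 0 |

The quadratic $T$ is almost the indicator of a weekly trip. Adding a small multiple of $T$ to utility changes the odds of the two kinds of trip and little else. Maximum likelihood detects this by counting trips. A signal set detects it only by containing plausible bundles of both kinds, or through the rare exceptions in the table. Weekly bundles are numerous and individually improbable, so LLQ's symmetry condition all but rules out the first route. The second yields information of order $e^{-\kappa}$.

Without a cap, matters cannot get much worse. However attractive milk becomes, the quantity bought keeps fluctuating, and the fluctuations are informative. With a cap, demand can stick at zero on one kind of trip and at the cap on the other. How firmly it sticks depends on the distance between the two kinds of trip in attribute space. That distance can be of order $\sqrt K$, and we show that adding goods cannot increase this order.

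Section 2 reviews earlier work. Sections 3 and 4 set out the model and the estimator. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature

### 2.1 Sampling of alternatives

LLQ's symmetry condition is the uniform conditioning property of McFadden (1978). Overgoor, Supaniratisai and Ugander (2020) observe that uniform sampling can be inefficient in large choice sets. Ma and Collins (2018) show that, for a fixed model, noise contrastive estimators approach full efficiency as the number of negative samples grows. Our bounds are uniform over models, and the lower bounds are also uniform over sampling rules.

The closest work is Koehler, Heckett and Risteski (2023). They relate the efficiency of score matching and pseudolikelihood to functional inequalities, and show that a sufficient statistic which approximates the indicator of a sparse cut causes inefficiency. We use both ideas. Here the statistic must be a quadratic already in the model, and the cut must be sparse for every sampling rule. Pabbaraju et al. (2023) prove that score matching is polynomially efficient for polynomial exponential families on $\mathbb R^L$. Theorem 1 is a counterpart for integer quantities.

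### 2.2 Graphical models and random sums

With a cap of one, the demand system is an Ising model. General learning bounds for such models are exponential in the total interaction at a site, and some such dependence is necessary (Santhanam and Wainwright, 2012; Vuffray, Misra and Lokhov, 2020). Here that total can be of order $\kappa L$ even when $K=1$. Mikulincer and Sohn (2025) prove rapid mixing with one large negative eigenvalue, which corresponds to one attribute and polynomially small curvature. We know of no earlier upper or lower bound with exponent $\kappa\sqrt K$.

Several tools are borrowed. Passing to the sum and difference of two independent draws goes back to Ginibre (1970). Two-phase Curie–Weiss systems serve as switches in Galanis, Kalavasis and Kandiros (2024). Phases of very different entropy obstruct tempering in Bhatnagar and Randall (2004). Lemma 3 is a determinantal relative of Beck's (1983) lower bound on the probability that a random signed sum is short. Its proof combines a Kac–Rice type identity with the rounding of at most $K$ coordinates, as in Bárány and Grinberg (1981).

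## 3 The model

There are $L$ goods. Bundles lie in $X=\{q\in\mathbb N_0^L: q_\ell\le M\text{ for all }\ell\}$, where $M\in\mathbb N\cup\{\infty\}$ is the *cap*. We write $|q|=\sum_\ell q_\ell$, $\|\cdot\|$ for the Euclidean norm, and $e_\ell$ for one unit of good $\ell$.

The attribute matrix $A=[\alpha_1,\dots,\alpha_L]$ is $K\times L$ and has rank $K$. With $b\in\mathbb R^K$ and $d_1>0$, utility and choice probabilities are

$$U(q,p)=b'Aq-\|Aq\|^2-d_1p'q,\qquad f(q|p)=\frac{e^{U(q,p)}}{\sum_{x\in X}e^{U(x,p)}}.$$

This is LLQ's quasi-linear specification. An observation consists of a price vector $\rho$ and a bundle $c$ drawn from $f(\cdot|\rho)$.

**Assumption 1** *Observations are independent and identically distributed, and $\rho$ has compact support in $\mathbb R^L_{++}$.*

We maintain this assumption throughout.

**Definition 1** *The model has* curvature at most $\kappa$ *if $2\|\alpha_\ell\|^2\le\kappa$ for all $\ell$. Its* basket size *is the least $n$ such that*

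$$E\big[\,|c|^4\ \big|\ c\ge x,\ \rho=p\,\big]\le n^4$$

*for all $x\in X$ with $|x|\le2$ and all $p$ in the support of $\rho$.*

Thus $n$ measures how large a basket tends to be, given that it contains any two specified items.

## 4 Estimation

### 4.1 Signal functions

**Definition 2 (LLQ)** *A* signal function of size $J$ *assigns to each $q\in X$ a random set $S(q)\subseteq X$ that contains $q$ and has at most $J$ elements. For each set $Q$, the probability $w(Q)=P(S(q)=Q)$ must be the same for all $q\in Q$.*

The *unit signal function* picks a good $\ell$ and a sign uniformly at random. It returns $\{q,q\pm e_\ell\}$ if the second bundle is in $X$, and $\{q\}$ otherwise. It has size 2.

For each observation the analyst draws $I$ sets $S_1,\dots,S_I$ from $S(c)$, independently of each other and of $\rho$ given $c$. The estimator maximizes the sum over observations and sets of $\ln P(c\,|\,S_i,\rho)$. We call $IJ$ the *budget*.

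### 4.2 Efficiency loss

Let $\mathcal T$ be the space of random variables spanned by the derivatives of $U(c,\rho)$ with respect to the entries of $(A,b,d_1)$. Let the vector $v$ list a basis of $\mathcal T$. Each element of $\mathcal T$ is quadratic in $c$ and vanishes at $c=0$. Put $\xi_i=v-E[v|S_i,\rho]$ and $\bar\xi=I^{-1}\sum_i\xi_i$, and define

$$\mathbf F=E\operatorname{Var}(v|\rho),\qquad \mathbf H=E\,\xi_1\xi_1',\qquad \mathbf G=E\,\bar\xi\bar\xi',\qquad \Omega=\mathbf H^{-1}\mathbf G\mathbf H^{-1}.$$

The Fisher information $\mathbf F$ is nonsingular. We consider only signal functions for which $\mathbf H$ is nonsingular, the local form of LLQ's requirement that $S$ be distinguishing.

Under the usual regularity conditions (Newey and McFadden, 1994), $\mathbf F^{-1}$ and $\Omega$ are the asymptotic covariance matrices of maximum likelihood and of LLQ's estimator. All our results are statements about these matrices.

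**Definition 3** *The* loss *is $\Lambda=\sup_{u\ne0}\ u'\Omega u\,/\,u'\mathbf F^{-1}u$.*

Our lower bounds concern a concrete quantity, the probability that good 1 is bought. Let $\chi=1\{c_1>0\}$. The gradient of $E\chi$ is $\dot m=E\operatorname{Cov}(v,\chi|\rho)$, so the fitted purchase probability has asymptotic variance

$$V=\dot m'\,\Omega\,\dot m.$$

Under maximum likelihood that variance is $\dot m'\mathbf F^{-1}\dot m\le E\operatorname{Var}(\chi|\rho)\le1/4$. Hence $\Lambda\ge4V$.

## 5 Upper bounds

**Theorem 1** *Let $M=\infty$. In every model with curvature at most $\kappa$ and basket size $n$, and for every $I$, the unit signal function has*

$$\Lambda\le2144\,L^2n^6e^{\kappa}.$$

**Theorem 2** *Let $M<\infty$. In every model with curvature at most $\kappa$, and for every $I$, the unit signal function has*

$$\Lambda\le8L^2M^2\exp\Big(\kappa+\sqrt K\,\big(\kappa+2\ln(1+\kappa)+16\ln M+14\big)\Big).$$

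Theorem 2 rests on the fact that two independent purchases are close in attribute space, even conditional on their sum. The next proposition gives the bound, which does not involve $L$.

**Proposition 1** *Let $\alpha_1,\dots,\alpha_L\in\mathbb R^K$ have norm at most $R$. Let the $\sigma_\ell$ be independent and uniform on $\{-m_\ell,-m_\ell+2,\dots,m_\ell\}$, for integers $1\le m_\ell\le M$. Then $Y=\sum_\ell\sigma_\ell\alpha_\ell$ satisfies*

$$\frac{E\big[\|Y\|^2e^{-\|Y\|^2/2}\big]}{E\,e^{-\|Y\|^2/2}}\le K\big(R^2+2\ln(1+R^2)+16\ln M+14\big).$$

## 6 Lower bounds

Write $\kappa^*=\kappa$ if $M=\infty$, and $\kappa^*=\kappa\sqrt K$ if $M<\infty$. In the results below the signal function is chosen after the parameters, so it may be tailored to them.

**Theorem 3** *Fix $M\in\mathbb N\cup\{\infty\}$ and $\varepsilon\in(0,1)$. There are $a,C>0$ with the following property. Let $\kappa\ge C$ and $K\ge C$, and let $D$ be an integer with $2\le D\le e^\kappa$. Then for some $L\le DK$ and any price distribution there is a non-empty open set of parameters, with $K$ attributes and curvature at most $\kappa$, on which*

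$$V\ge\min\Big\{e^{(1-\varepsilon)\kappa^*},\ \frac{D^{aK}}{IJ}\Big\}$$

*for all $I$, all $J$ and all signal functions of size $J$. If $M=\infty$, these models have basket size at most $21K$.*

**Corollary 1** *Fix $M$ and $\varepsilon$, and let $a$ be as in Theorem 3. For all large $\kappa$ there is a model with $K=\lceil\kappa^3\rceil$, $L\le2K$ and curvature at most $\kappa$ in which the smallest loss attainable with budget at most $2^{aK/2}$ lies between $e^{(1-\varepsilon)\kappa^*}$ and $e^{(1+\varepsilon)\kappa^*}$.*

To see this, take $D=2$. The lower bound follows because $\kappa^*=o(K)$. The upper bound follows from Theorems 1 and 2, because their prefactors are polynomial in $\kappa$.

The damage done by a cap does not require large curvature.

**Theorem 4** *Fix $M<\infty$ and any $\kappa>0$. There is $a>0$ such that, for all large $K$, some $L\le K^2$ and any price distribution, there is a non-empty open set of parameters, with $K$ attributes and curvature at most $\kappa$, on which*

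$$V\ge\min\Big\{e^{a\sqrt K},\ \frac{e^{aK}}{IJ}\Big\}$$

*for all $I$, all $J$ and all signal functions of size $J$.*

Both theorems come from the following criterion. In it, $X_0$ and $X_1$ play the parts of the quick and weekly trips.

**Proposition 2** *Divide the goods into $K$ non-empty groups. Let $U_0$ and $T$ be quadratic functions of the $K$ group totals that vanish at zero. Suppose $U_0$ is strictly concave in the totals, with own second derivatives at least $-\kappa$, and let $f\propto e^{U_0}$. Partition $X$ into $X_0,X_1,X_2$, and let $\phi$ be the indicator of $X_1\cup X_2$. Suppose that, under $f$,*

1. *$0.49\le f(X_0)\le0.5$ and $P(\chi\ne\phi)\le10^{-4}$;*
2. *$E(T-\phi)^2<\varepsilon_1\le10^{-4}$;*
3. *$f(X_2)+\big(\sup_{X_1}f\big)^{1/2}\sum_{q\in X_0}f(q)^{1/2}<\varepsilon_2$.*

*Then $U_0(q)=b'Aq-\|Aq\|^2$ for some $b$ and some $A$ of rank $K$ and curvature at most $\kappa$. At all parameters close enough to $(A,b,0)$, every $I$ and every signal function of size $J$ give*

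$$V\ge\frac1{100}\min\Big\{\frac1{\varepsilon_1},\frac1{IJ\varepsilon_2}\Big\}.$$

The nearby parameters with $d_1>0$ and curvature strictly below $\kappa$ form the open sets in the theorems.

## 7 Conclusion

LLQ's consistency theorem can be supplemented by a polynomial efficiency guarantee when curvature is bounded and quantities are unrestricted. With subexponential budgets, neither condition can be dropped. In particular, a cap on quantities changes the worst-case exponent from $\kappa$ to $\kappa\sqrt K$.

These are worst-case results for one quasi-linear consumer. We have not optimized the polynomial factors. The examples need large $K$ and small $d_1$, so they do not show that LLQ's fitted model, which has $K=12$, is imprecisely estimated.

The lower bounds use the symmetry in Definition 2. They do not cover importance sampling with McFadden's correction, or estimators that add moments such as purchase frequencies. They do suggest a cheap diagnostic, which is to compare fitted with observed purchase frequencies.

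## 8 Appendix

### 8.1 Preliminaries

The $\xi_i$ are independent and identically distributed given $(c,\rho)$. Hence

$$\mathbf G=\tfrac1I\mathbf H+\big(1-\tfrac1I\big)\operatorname{Var}\big(E[\xi_1|c,\rho]\big),\qquad\text{so}\qquad \mathbf H/I\preceq\mathbf G\preceq\mathbf H. \tag{1}$$

At a fixed price, write $f$ for $f(\cdot|p)$. When $x,x+e_\ell\in X$, put $\nabla_\ell T(x)=T(x+e_\ell)-T(x)$ and $f_\ell(x)=\min\{f(x),f(x+e_\ell)\}$. Define

$$\mathcal D_\ell=\sum_xf_\ell(x)\,\nabla_\ell T(x)^2,\qquad\mathcal D=\sum_\ell\mathcal D_\ell.$$

**Lemma 1** *Suppose $\operatorname{Var}T\le\Gamma\mathcal D$ for every quadratic $T$, at every price in the support. Then the unit signal function has nonsingular $\mathbf H$ and $\Lambda\le4L\Gamma$.*

*Proof.* Each pair $\{x,x+e_\ell\}$ has $w=1/(2L)$. So at each price

$$E\operatorname{Var}(T|S)=\frac1{2L}\sum_{\ell,x}\frac{f(x)f(x+e_\ell)}{f(x)+f(x+e_\ell)}\nabla_\ell T(x)^2\ge\frac{\mathcal D}{4L}.$$

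Taking $T=u'v$ and averaging over prices gives $\mathbf F\preceq4L\Gamma\mathbf H$. By (1), $\Omega\preceq\mathbf H^{-1}\preceq4L\Gamma\mathbf F^{-1}$. ∎

### 8.2 Proof of Theorem 1

A *$(j,\ell)$-cell* is a set $\{x,x+e_j,x+e_\ell,x+e_j+e_\ell\}$ with $x\in\mathbb N_0^L$. It has three elements when $j=\ell$. The absence of a cap enters through the next lemma.

**Lemma 2** *Every $q\ge e_j+e_\ell$ belongs to a $(j,\ell)$-cell on which $f\ge e^{-\kappa}f(q)$.*

*Proof of Theorem 1.* We may assume $T(0)=0$ and write

$$T(q)=\sum_\ell t_\ell q_\ell+\sum_{j<\ell}B_{j\ell}q_jq_\ell+\sum_\ell B_{\ell\ell}\binom{q_\ell}2,$$

with $B$ symmetric. Then $\nabla_\ell T(x)=t_\ell+\sum_jB_{j\ell}x_j$. Put $P_\ell=P(c\ge e_\ell)$ and $P_{j\ell}=P(c\ge e_j+e_\ell)$.

The multipliers of the coefficients in $T(q)$ are non-negative and sum to at most $|q|^2$. That of $t_\ell$ vanishes unless $q\ge e_\ell$, and that of $B_{j\ell}$ vanishes unless $q\ge e_j+e_\ell$. By Cauchy–Schwarz and Definition 1,

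$$ET^2\le n^4\Big(\sum_\ell P_\ell t_\ell^2+\sum_{j\le\ell}P_{j\ell}B_{j\ell}^2\Big). \tag{2}$$

We first bound the quadratic coefficients. For $q\ge e_j+e_\ell$, let $x$ be the lowest corner of the cell in Lemma 2. Since $B_{j\ell}=\nabla_\ell T(x+e_j)-\nabla_\ell T(x)$,

$$f(q)B_{j\ell}^2\le2e^\kappa\big[f_\ell(x)\nabla_\ell T(x)^2+f_\ell(x+e_j)\nabla_\ell T(x+e_j)^2\big].$$

Each cell serves at most four bundles, and each term of $\mathcal D_\ell$ arises from at most two cells. Summing over $q$ gives

$$P_{j\ell}B_{j\ell}^2\le16e^\kappa\mathcal D_\ell. \tag{3}$$

For the linear coefficients, consider bundles $q\ge e_\ell$ with $|q|\le2n$. By Markov's inequality they have total probability at least $P_\ell/2$. If $f(q-e_\ell)\ge e^{-\kappa}f(q)$, put $x=q-e_\ell$. Otherwise put $x=q$. In that case $f(q+e_\ell)\ge f(q)$, because $f(q+e_\ell)f(q-e_\ell)\ge e^{-\kappa}f(q)^2$. In both cases $f_\ell(x)\ge e^{-\kappa}f(q)$ and $f(x+e_\ell)\ge f(q)$. Therefore

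$$f(q)t_\ell^2\le2e^\kappa f_\ell(x)\nabla_\ell T(x)^2+8n^2f(x+e_\ell)\sum_{j:\,x_j\ge1}B_{j\ell}^2.$$

Each $x$ is used at most twice. Summing and applying (3),

$$\tfrac12P_\ell t_\ell^2\le4e^\kappa\mathcal D_\ell+16n^2\sum_jP_{j\ell}B_{j\ell}^2\le(4+256Ln^2)e^\kappa\mathcal D_\ell.$$

Now (2) gives $\operatorname{Var}T\le536Ln^6e^\kappa\mathcal D$, and Lemma 1 applies. ∎

*Proof of Lemma 2.* Let $j\ne\ell$. For $i,i'\in\{-1,0,1\}$,

$$U(q)-U(q+ie_j+i'e_\ell)\le\tfrac\kappa2(i^2+i'^2)-gi-g'i'+hii',$$

where $g,g'$ are the partial derivatives of $U$ at $q$ and $h=2\alpha_j'\alpha_\ell\in[-\kappa,\kappa]$. All nine bundles are feasible. After reflecting and exchanging the two axes, we may therefore assume $g\ge g'\ge0$.

If $h\le g+g'$, the bound is at most $\kappa$ on $\{0,1\}^2$. Otherwise $h>0$ and $g'<\kappa/2$, and the bound is at most $\kappa$ on $\{0,1\}\times\{-1,0\}$.

Let $j=\ell$. Then $q+ie_\ell$ is feasible for $|i|\le2$, and the drop in utility is at most $\kappa i^2/2-gi$. By reflection assume $g\ge0$. Use $i\in\{-1,0,1\}$ if $g\le\kappa/2$, and $i\in\{0,1,2\}$ otherwise. ∎

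### 8.3 Proof of Theorem 2

Let $x,x^\circ$ be independent draws from $f$. Put $s=x+x^\circ$, $\sigma=x-x^\circ$ and $R^2=\kappa/2$. Given $s$, the coordinate $\sigma_\ell$ ranges over $\{-m_\ell,-m_\ell+2,\dots,m_\ell\}$, where $m_\ell=\min\{s_\ell,2M-s_\ell\}$. By the parallelogram law, the conditional probability of $\sigma$ is proportional to $e^{-\|A\sigma\|^2/2}$.

Apply Proposition 1 to the goods with $m_\ell\ge1$, and use $2R\sqrt{R^2+z}\le2R^2+z$. Writing $\Delta$ for the exponent in Theorem 2, we get

$$\kappa+2R\,E\big[\|A\sigma\|\,\big|\,s\big]\le\Delta. \tag{4}$$

Since $T$ is quadratic, $T(x)-T(x^\circ)=g'\sigma$, where $g$ is the gradient of $T$ at $s/2$. Hence

$$\operatorname{Var}T=\tfrac12E(g'\sigma)^2\le\tfrac12LM^2\sum_\ell E\big[g_\ell^2\,1\{m_\ell\ge1\}\big]. \tag{5}$$

Consider moving one unit of good $\ell$ from $x$ to $x^\circ$. This is feasible whenever $m_\ell\ge1$ and $\sigma_\ell\ge0$. It multiplies $f(x)f(x^\circ)$ by

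$$\exp\big(2\alpha_\ell'A\sigma-2\|\alpha_\ell\|^2\big)\ge\exp\big(-\kappa-2R\|A\sigma\|\big).$$

Let $\eta$ be the smaller of this multiplier and 1 when the move is feasible, and 0 otherwise. The symmetry $\sigma\mapsto-\sigma$, Jensen's inequality and (4) give $E[\eta|s]\ge e^{-\Delta}/2$ when $m_\ell\ge1$.

The number $g_\ell$ depends only on $s$. With $z=x-e_\ell$, it equals $\frac12(\nabla_\ell T(z)+\nabla_\ell T(x^\circ))$. So

$$\begin{aligned}E\big[g_\ell^2\,1\{m_\ell\ge1\}\big]&\le2e^\Delta E[\eta g_\ell^2]\\&\le e^\Delta\sum_{z,x^\circ}\min\{f(z+e_\ell)f(x^\circ),\,f(z)f(x^\circ+e_\ell)\}\big(\nabla_\ell T(z)^2+\nabla_\ell T(x^\circ)^2\big).\end{aligned}$$

The minimum is symmetric in $z$ and $x^\circ$, and is at most $f_\ell(z)\big(f(x^\circ)+f(x^\circ+e_\ell)\big)$. The last line is therefore at most $4e^\Delta\mathcal D_\ell$. By (5), $\operatorname{Var}T\le2LM^2e^\Delta\mathcal D$, and Lemma 1 applies. ∎

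### 8.4 Proof of Proposition 1

We use two lemmas whose dependence on $L$ cancels. Let $\mathsf d=\det(\mathrm{Id}+AA')$, where $A=[\alpha_1,\dots,\alpha_L]$ may have any rank.

**Lemma 3** $\ E\,e^{-\|Y\|^2/2}\ge(11M^3)^{-K}e^{-KR^2/2}\,\mathsf d^{-1/2}$.

**Lemma 4** *With $\beta=1/(2M^2(1+R^2))$, we have $E\,e^{-\beta\|Y\|^2/2}\le(e/\beta)^{K/2}\,\mathsf d^{-1/2}$.*

*Proof of Proposition 1.* Let $\bar E$ denote expectation after reweighting by $e^{-\|Y\|^2/2}$. By Jensen's inequality and the lemmas,

$$(1-\beta)\bar E\|Y\|^2\le2\ln\bar E\,e^{(1-\beta)\|Y\|^2/2}\le K\big[R^2+\ln\big(242e\,M^8(1+R^2)\big)\big].$$

The claim follows from $1/(1-\beta)\le1+2\beta\le2$, $\ 2\beta R^2\le1$ and $2\ln(242e)<13$. ∎

#### 8.4.1 Proof of Lemma 3

Suppose first that each $\sigma_\ell$ instead has a symmetric, continuous, positive density on $[-m_\ell,m_\ell]$. Let $\varphi_\ell(t)=Ee^{t\sigma_\ell}\ge1$. Let $P_t$ be the law of $\sigma_\ell$ reweighted by $e^{tx}/\varphi_\ell(t)$, and let $x_\ell(u,t)$ be its $u$-quantile.

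By implicit differentiation, $\partial_tx_\ell$ equals $h_\ell(x_\ell,t)$ divided by the density of $P_t$ at $x_\ell$. Here $h_\ell(x,t)=\operatorname{Cov}_t(\sigma_\ell,1\{\sigma_\ell>x\})$, which satisfies

$$0\le h_\ell(x,t)\le2M\,P_t(\sigma_\ell>x)P_t(\sigma_\ell\le x)\le2Me^{tx}/\varphi_\ell(t). \tag{6}$$

For the last step, bound the second probability if $t\ge0$ and the first if $t<0$.

Fix $u\in(0,1)^L$ and put $x_\ell=x_\ell(u_\ell,\alpha_\ell'\lambda)$. The map $\lambda\mapsto\lambda+Ax$ is the gradient of a strongly convex $C^2$ function, so it is a diffeomorphism of $\mathbb R^K$. Changing variables and expanding the Jacobian by Cauchy–Binet,

$$(2\pi)^{K/2}=\int e^{-\|\lambda+Ax\|^2/2}\sum_{F}\det(A_F'A_F)\prod_{\ell\in F}\partial_tx_\ell\;d\lambda.$$

The sum runs over sets $F$ of at most $K$ columns, and $\sum_F\det(A_F'A_F)=\mathsf d$.

Integrate over $u$ and substitute $x_\ell$ for $u_\ell$. For $\ell\notin F$, the measure $du_\ell$ becomes $P_t$ with $t=\alpha_\ell'\lambda$. For $\ell\in F$, the measure $\partial_tx_\ell\,du_\ell$ becomes $h_\ell\,dx_\ell$, which we bound by (6). The factors $e^{x_\ell\alpha_\ell'\lambda}$ then cancel the cross term of the square, leaving

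$$(2\pi)^{K/2}\le\int\frac{e^{-\|\lambda\|^2/2}\,d\lambda}{\prod_\ell\varphi_\ell(\alpha_\ell'\lambda)}\cdot\sum_F\det(A_F'A_F)(2M)^{|F|}\int E\,e^{-\|A_Fx_F+A_{F^c}\sigma_{F^c}\|^2/2}\,dx_F, \tag{7}$$

where $x_F$ ranges over $\prod_{\ell\in F}[-m_\ell,m_\ell]$. By weak approximation and dominated convergence, (7) also holds for the discrete laws in the lemma. We bound its two factors for those laws.

Since $E|\sigma_\ell|\ge1$, we have $\varphi_\ell\ge\cosh$. Also $e^{t^2/2}\ge\cosh t$. After a linear change of variables, the first factor is thus at most

$$\mathsf d^{-1/2}\int\prod_j\operatorname{sech}\big(\sqrt{\theta_j}\,u_j'\lambda\big)\,d\lambda,$$

where the $u_j$ are unit vectors, $0<\theta_j\le1$, and $\sum_j\theta_ju_ju_j'=\mathrm{Id}$. For such vectors and weights, the geometric Brascamp–Lieb inequality (Ball, 1989) states that $\int\prod_jg(u_j'\lambda)^{\theta_j}d\lambda\le(\int g)^K$ for every integrable $g\ge0$. Concavity of $z\mapsto\ln\cosh\sqrt z$ gives $\operatorname{sech}(\sqrt\theta\,t)\le(\operatorname{sech}t)^\theta$. So the first factor is at most $\pi^K\mathsf d^{-1/2}$.

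In the second factor, round the coordinates of $x_F$ independently to adjacent support points, preserving their means. This raises the expected squared norm by at most $KR^2$. The law of the rounded vector is at most $(M+1)^K$ times that of $\sigma_F$. By Jensen's inequality the integrand is at most $e^{KR^2/2}(M+1)^KEe^{-\|Y\|^2/2}$. The second factor is therefore at most

$$\mathsf d\,(8M^3)^Ke^{KR^2/2}\,Ee^{-\|Y\|^2/2}.$$

Since $8\pi/\sqrt{2\pi}<11$, the lemma follows. ∎

#### 8.4.2 Proof of Lemma 4

The variance of $\sigma_\ell$ is $\nu_\ell=m_\ell(m_\ell+2)/3\in[1,M^2]$. With $m=m_\ell$, the product formula for $\sinh$ gives

$$Ee^{t\sigma_\ell}=\frac{\sinh((m+1)t)}{(m+1)\sinh t}=\prod_{j\ge1,\ (m+1)\nmid j}\Big(1+\frac{(m+1)^2t^2}{\pi^2j^2}\Big)\le e^{\nu_\ell t^2/2}.$$

Comparing Taylor expansions gives $E\sigma_\ell^4\le3\nu_\ell^2$.

Put $w_\ell=\sqrt{\nu_\ell}\,\alpha_\ell$ and $\Pi_0=\beta\,\mathrm{Id}$, and define

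$$\lambda_\ell=w_\ell'\Pi_{\ell-1}w_\ell,\qquad\Pi_\ell=\Pi_{\ell-1}-\Pi_{\ell-1}w_\ell w_\ell'\Pi_{\ell-1}.$$

By induction $0\prec\Pi_\ell\preceq\Pi_0$ and $\lambda_\ell\le1/2$. An increasing and a decreasing function of $|\sigma_\ell|$ have non-positive covariance. So for every $z\in\mathbb R^K$,

$$\begin{aligned}E\,e^{-(z+\sigma_\ell\alpha_\ell)'\Pi_{\ell-1}(z+\sigma_\ell\alpha_\ell)/2}&\le e^{-z'\Pi_{\ell-1}z/2}\,E\cosh(\sigma_\ell\alpha_\ell'\Pi_{\ell-1}z)\;E\,e^{-\lambda_\ell\sigma_\ell^2/(2\nu_\ell)}\\&\le e^{-z'\Pi_\ell z/2}\,e^{-\lambda_\ell/2+3\lambda_\ell^2/8}\\&\le e^{-z'\Pi_\ell z/2}\sqrt{1-\lambda_\ell}\;e^{\lambda_\ell^2}.\end{aligned}$$

Iterating gives $Ee^{-\beta\|Y\|^2/2}\le\prod_\ell\sqrt{1-\lambda_\ell}\,e^{\lambda_\ell^2}$.

We have $\det\Pi_\ell=(1-\lambda_\ell)\det\Pi_{\ell-1}$ and $\Pi_\ell^{-1}=\Pi_{\ell-1}^{-1}+w_\ell w_\ell'/(1-\lambda_\ell)$. Hence $\Pi_L^{-1}\succeq\mathrm{Id}+AA'$, and $\prod_\ell(1-\lambda_\ell)\le\beta^{-K}/\mathsf d$. Finally,

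$$\sum_\ell\lambda_\ell^2\le M^2R^2\sum_\ell\|\Pi_{\ell-1}w_\ell\|^2=M^2R^2\operatorname{tr}(\Pi_0-\Pi_L)\le K/2.\qquad∎$$

### 8.5 Proof of Proposition 2

Write the quadratic part of $U_0$ as $-\|A_0x\|^2$, where $x$ lists the group totals and $A_0$ is invertible. Give each good the column of $A_0$ that belongs to its group, and choose $b$ to match the linear part. This defines $(A,b)$. A rotation makes the first attribute of every good positive, in line with LLQ's convention.

We have $T(q)=\tau(Aq)$ for some $\tau(z)=h'z-z'\Xi z$ with $\Xi$ symmetric. At nearby parameters, define $T$ by the same formula. Then $T\in\mathcal T$, because $T$ is the derivative of utility at $\epsilon=0$ along the path

$$A_\epsilon=(\mathrm{Id}+\epsilon\Xi)^{1/2}A,\qquad b_\epsilon=(\mathrm{Id}+\epsilon\Xi)^{-1/2}(b+\epsilon h).$$

Conditions 1 and 2 give $\operatorname{Cov}(T,\chi)\ge0.2499-0.01>1/5$. Near the original $A$, the ratio $\|Aq\|/|q|$ is bounded away from zero on $X\setminus\{0\}$. By dominated convergence, this covariance bound and conditions 2 and 3 persist near $(A,b,0)$, uniformly over the support of $\rho$. Fix such a parameter.

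Let $u=\mathbf H^{-1}\dot m$ and $\psi=u'\bar\xi$, so that $E\psi^2=V$. Since $E\,\xi_iv'=\mathbf H$, we have $E[\psi v]=\dot m$. Consequently

$$E[\psi T]=E\operatorname{Cov}(T,\chi|\rho)>1/5. \tag{8}$$

Put $\mathcal E=E\operatorname{Var}(\phi|S_1,\rho)$. By Cauchy–Schwarz and (1),

$$E[\psi\phi]=E\big[u'\xi_1\,(\phi-E[\phi|S_1,\rho])\big]\le\sqrt{u'\mathbf Hu\;\mathcal E}\le\sqrt{IV\mathcal E}.$$

Also $E[\psi(T-\phi)]\le\sqrt{V\varepsilon_1}$. Combining these with (8) gives

$$V\ge\frac1{50(\varepsilon_1+I\mathcal E)}. \tag{9}$$

It remains to bound $\mathcal E$ for an arbitrary signal function. At any price, each set $Q$ of at most $J$ bundles satisfies

$$\begin{aligned}\frac{f(Q\cap X_0)f(Q\setminus X_0)}{f(Q)}&\le f(Q\cap X_2)+\sqrt{f(Q\cap X_0)f(Q\cap X_1)}\\&\le f(Q\cap X_2)+\Big(J\sup_{X_1}f\Big)^{1/2}\sum_{q\in Q\cap X_0}f(q)^{1/2}.\end{aligned}$$

Multiply by $w(Q)$ and sum over $Q$. The left side becomes the expected conditional variance of $\phi$ at that price. Since $\sum_{Q\ni q}w(Q)=1$ for every $q$, condition 3 gives $\mathcal E\le J\varepsilon_2$. Substituting in (9) completes the proof. ∎

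### 8.6 Proof of Theorem 3

There are $k$ categories, each with $D$ identical brands. There are also $r$ further goods, the first of which is good 1. Each category is a group, and so is each further good. Thus $K=k+r$ and $L=kD+r$.

Let $s_i$ be the number of units bought in category $i$, and let $y$ list the quantities of the further goods. Put $t=k^{-1}\sum_is_i$ and $\Sigma=\sum_is_i(s_i-1)$. We take

$$U_0=-\tfrac\kappa2\big[\Sigma+\delta kt(1-t)\big]+(\mu-\ln D)kt+W(t,y),$$

with $\delta$, $\mu$ and $W$ to be chosen and $W(t,0)=0$. The partition is

$$X_0=\{t\le\delta\},\qquad X_1=\{|t-1|\le\delta,\ \Sigma\le k/4\},\qquad X_2=X\setminus(X_0\cup X_1).$$

Since $U_0(0)=0$, we always have $f\le e^{U_0}$.

**Lemma 5** *Let $0<\delta\le10^{-3}$, $\zeta=\delta^2/42$ and $\zeta\kappa\ge2$. Put $\Psi=e^{\zeta\kappa k(1+t^2)}$, and suppose $\sum_ye^{W(t,y)}\le\Psi$ for all $t\ge0$. Then for some $\mu$ with $|\mu|\le6\zeta\kappa$:*

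*(a) $P(t\le1/2)=1/2$;*

*(b) $\sum_{X_2}\Psi e^{U_0}\le e^{-\zeta\kappa k}$ and $\sum_X\Psi e^{U_0}\le e^{18\zeta\kappa k}$;*

*(c) $f\le D^{-k/2}$ on $X_1$, and at most $D^{k/16}$ vectors of brand quantities occur in $X_0$.*

*Proof of Theorem 3.* Below, $C'$ denotes constants that depend only on $M$ and $\varepsilon$. We take $\kappa$ and $k$ larger than such constants.

Both choices of $W$ will satisfy the hypothesis of Lemma 5, and will have $\sum_yP(y|t)^{1/2}\le C'$ for $t\le\delta$. Parts (a) and (b) then give $0.49\le f(X_0)\le0.5$. Since $D\le e^\kappa$, the left side of condition 3 is at most

$$e^{-\zeta\kappa k}+C'D^{-3k/16}<D^{-aK}/100,\qquad a=\zeta/2.$$

By Proposition 2 it remains to check concavity and curvature, the bound $P(\chi\ne\phi)\le10^{-4}$, and

$$E(T-\phi)^2<e^{-(1-\varepsilon)\kappa^*}/100. \tag{10}$$

**Case 1: $M=\infty$.** Take $r=1$, $\delta=\min\{10^{-3},\varepsilon/4\}$, and

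$$W=\kappa\big(2ty-y(y+1)/2\big),\qquad T=y(3-y)/2.$$

The quadratic part of $U_0$ is

$$-\tfrac\kappa2\Big[\sum_i(s_i-t)^2+(1-\delta)kt^2-4ty+y^2\Big].$$

For $k\ge5$ it is strictly concave, with own second derivatives at least $-\kappa$. Since $W\le2\kappa t^2-\kappa y/2$, Lemma 5 applies.

Given $t$, the distribution of $y$ obeys

$$P(y+1|t)/P(y|t)=e^{-\kappa(y+1-2t)}. \tag{11}$$

On $X_0$ the probabilities therefore fall by a factor of at least $e^{(1-2\delta)\kappa}$ with each step away from $y=0$. On $X_1$ they do so with each step away from $\{1,2\}$. At those central values $T=\chi=\phi$.

For general $t$, (11) shows that $y$ is stochastically dominated by $2t+1$ plus a geometric variable with ratio $e^{-\kappa}$. So $E[(T-\phi)^2|s]\le C'\Psi$. By (b), both $E(T-\phi)^2$ and $P(\chi\ne\phi)$ are at most $C'(e^{-(1-2\delta)\kappa}+e^{-\zeta\kappa k})$. This proves the required bounds.

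For the basket size, the same domination gives $E[e^{\zeta\kappa|c|}\,|\,s]\le\Psi$. Every bundle with $|x|\le2$ has $U_0(x)\ge-9\kappa\ge-\zeta\kappa k$. Hence (b) yields

$$E\big[e^{\zeta\kappa|c|}\,\big|\,c\ge x\big]\le e^{-U_0(x)}\sum_X\Psi e^{U_0}\le e^{19\zeta\kappa k}.$$

So $P(|c|>19k+j\mid c\ge x)\le e^{-j}$ for $j\ge0$, and $n\le20k$. By continuity, $n\le21K$ at nearby parameters.

**Case 2: $M<\infty$.** Choose an odd $r\ge33$ such that, with $\delta=(r+1)^{-2}$ and $\theta=r/(r+1)$, we have $(1-\delta)\theta^2\ge1-\varepsilon/2$. Define thresholds

$$\tau_j=1-\frac j{r+1}\quad(j\text{ odd}),\qquad\tau_j=\frac j{r+1}\quad(j\text{ even}),$$

and take

$$W=-\tfrac\kappa2\big[(1-\delta)|y|^2+\delta\|y\|^2\big]+(1-\delta)\kappa\sqrt k\sum_{j=1}^r(t-\tau_j)y_j.$$

The quadratic part of $U_0$ is

$$-\tfrac\kappa2\Big[\sum_i(s_i-t)^2+(1-\delta)\big(\sqrt k\,t-|y|\big)^2+\delta\|y\|^2\Big].$$

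It is strictly concave, with own second derivatives at least $-\kappa$. There are $(M+1)^r$ values of $y$, and $W\le rM\kappa\sqrt k\,t$, so Lemma 5 applies.

Put $\hat y_j=y_j/M$ and $\hat z_j=1-\hat y_j$. We define $T$ by either of two expressions, which agree because $r$ is odd:

$$T=\hat y_1+\sum_{j<r}(-1)^j\hat y_j\hat y_{j+1}=1-\hat z_r+\sum_{j<r}(-1)^j\hat z_j\hat z_{j+1}.$$

The thresholds satisfy $\tau_1=1-\tau_r=\theta$ and $|\tau_j+\tau_{j+1}-1|=1-\theta$. If $T\ne0$, some term of the first expression is non-zero. If $T\ne1$, some non-constant term of the second is non-zero. Therefore

$$T\ne0\ \Rightarrow\ \sum_j\tau_jy_j\ge\theta,\qquad T\ne1\ \Rightarrow\ \sum_j(1-\tau_j)(M-y_j)\ge\theta. \tag{12}$$

Both $\tau_j$ and $1-\tau_j$ are at least $1/(r+1)$. So on $X_0$ we have $\tau_j-t\ge\theta\tau_j$, and comparison with $y=0$ gives

$$P(y|t)\le\exp\Big(-(1-\delta)\theta\kappa\sqrt k\sum_j\tau_jy_j\Big).$$

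On $X_1$ we have $t-\tau_j\ge\theta(1-\tau_j)$, and comparison with $y=(M,\dots,M)$ gives

$$P(y|t)\le\exp\Big(\tfrac\kappa2r^2M^2-(1-\delta)\theta\kappa\sqrt k\sum_j(1-\tau_j)(M-y_j)\Big).$$

With (b), these bounds give $P(\chi\ne\phi)\le10^{-4}$ for large $k$. With (12) and $|T|\le r$, they also give

$$E(T-\phi)^2\le C'\exp\Big(\tfrac\kappa2r^2M^2-(1-\tfrac\varepsilon2)\kappa\sqrt k\Big)+C'e^{-\zeta\kappa k}.$$

Since $K=k+r$, this implies (10) for large $k$. ∎

#### 8.6.1 Proof of Lemma 5

We have $\Sigma\ge0$ and $\Sigma\ge kt(t-1)$. It follows that

$$\Sigma+\delta kt(1-t)\ge\Sigma/2+\delta kt|1-t|.$$

At most $D^{kt}$ vectors of brand quantities have totals $s$, with equality if $s\in\{0,1\}^k$. Also $\sum_se^{-\kappa\Sigma/8}\le3^k\le e^{\zeta\kappa k}$. So the *weight* $\sum e^{U_0}$ of any event determined by $s$ is at most the supremum, over that event, of

$$\exp\Big(\kappa k\Big[2\zeta(1+t^2)+\frac\mu\kappa t-\frac\delta2t|1-t|-\frac\Sigma{8k}\Big]\Big). \tag{13}$$

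(a) If $\mu=6\zeta\kappa$, the bracket is at most $2.5\zeta$ for $t\le1/2$, while $s=(1,\dots,1)$ has weight at least $e^{6\zeta\kappa k}$. Thus $P(t\le1/2)<1/2$.

If $\mu=-6\zeta\kappa$, the bracket is at most $-\zeta/2$ for $t>1/2$. To check this, use $1+t^2-3t\le-1/4$ for $t\le2$, and $t|1-t|\ge t^2/2$ for $t\ge2$. Since $s=0$ has weight at least 1, we get $P(t\le1/2)>1/2$. An intermediate $\mu$ gives equality.

(b) We have $\mu t/\kappa\le3\zeta(1+t^2)$. Inserting the factor $\Psi$ therefore turns the bracket in (13) into at most

$$6\zeta(1+t^2)-\tfrac\delta2t|1-t|-\tfrac{\Sigma}{8k}.$$

If $t>\delta$ and $|t-1|>\delta$, then $t|1-t|\ge\delta(1+t^2)/3$, and this expression is at most $-\zeta$. Otherwise $1+t^2\le3$, and it is at most $18\zeta-\Sigma/(8k)$. That is below $-\zeta$ when $\Sigma>k/4$. Both claims follow.

(c) On $X_1$ the number of categories with $s_i=1$ is at least $\sum_is_i(2-s_i)=kt-\Sigma\ge k/2$. Changing the brands bought in those categories produces at least $D^{k/2}$ equally likely bundles, which proves the first claim.

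For the second, put $j=\lfloor\delta k\rfloor$. The number of vectors in $\mathbb N_0^{kD}$ with sum at most $j$ is $\binom{kD+j}{j}\le(4D/\delta)^{\delta k}\le D^{k/16}$. ∎

### 8.7 Proof of Theorem 4

For small $\kappa$ we need another source of two kinds of trip. It comes from the oscillation in the variance of a Gaussian law on the integers. Define

$$g(\mu)=\ln\sum_{j\ge0}e^{\mu j-\kappa j^2/2}/j!.$$

**Lemma 6** *For every $\kappa>0$ there is $\mu^*$ with $g''(\mu^*)>1/\kappa$.*

*Proof.* Let $g_0(\mu)=\ln\sum_{j\in\mathbb Z}e^{\mu j-\kappa j^2/2}$. The function $g_0(\mu)-\mu^2/(2\kappa)$ is periodic. It is not constant, since a law on $\mathbb Z$ is not normal. Hence $g_0''(\mu_0)>1/\kappa$ for some $\mu_0$.

In the sum defining $g$, take $\mu=\mu_0+\kappa j_0+\ln j_0$. The ratio of term $j_0+i$ to term $j_0$ is

$$e^{\mu_0i-\kappa i^2/2}\cdot\frac{j_0^{\,i}\,j_0!}{(j_0+i)!}.$$

The last factor is at most 1 and tends to 1 as $j_0\to\infty$. By dominated convergence, the variance $g''(\mu)$ tends to $g_0''(\mu_0)$. ∎

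*Proof of Theorem 4.* Put $t^*=g'(\mu^*)>0$ and choose $\gamma$ with $1/g''(\mu^*)<\gamma<\kappa$. Let $g^*$ be the Legendre transform of $g$, and put $\Phi(t)=\gamma t^2/2-g^*(t)$. Then $\Phi''(t^*)>0$.

Use $k$ categories of $k$ brands each, and one further good, which is good 1 and has quantity $y$. Thus $K=k+1$ and $L=k^2+1$. With $s$ and $t$ as before, take $T=y/M$ and

$$U_0=-\tfrac\kappa2\sum_is_i^2+\tfrac\gamma2kt^2+(\mu-\ln k)kt-\tfrac\kappa2y^2+(\kappa-\gamma)\sqrt k\,(t-t^*)y.$$

Its quadratic part is

$$-\tfrac12\Big[\kappa\sum_i(s_i-t)^2+(\kappa-\gamma)\big(\sqrt k\,t-y\big)^2+\gamma y^2\Big],$$

which is strictly concave with own second derivatives at least $-\kappa$. For $k\ge2$ we also have

$$U_0\le(\mu-\ln k)kt,\qquad\sum_Xk^{-kt}\le(M+1)(1-1/k)^{-k^2}\le(M+1)4^k. \tag{14}$$

For large $k$, choose $\mu=\mu_k$ so that $P(t\le t^*)=1/2$. We claim that $\mu_k$ is bounded. If $\mu\le0$, then (14) bounds the weight of $\{t>t^*\}$ by $(M+1)4^ke^{\mu kt^*}$. That weight must be at least the weight 1 of the empty bundle, so $\mu$ is bounded below. If $\mu\ge0$, the same bound applies to $\{t\le t^*\}$. For a fixed integer $j>t^*$, the event $s=(j,\dots,j)$ has weight at least $e^{\mu jk-O(k)}$, so $\mu$ is bounded above.

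Next we show that $t$ avoids $t^*$. Let $\omega_k(j)$ be the number of ways to buy $j$ units in one category. Then $\omega_k(j)k^{-j}\le1$ and $\omega_k(j)k^{-j}\to1/j!$. So for every $\lambda$,

$$\ln\sum_j\omega_k(j)k^{-j}e^{\lambda j-\kappa j^2/2}\to g(\lambda).$$

The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) says that if scaled log moment generating functions converge to a finite, differentiable limit, then a large deviation principle holds, with the Legendre transform of that limit as its rate. Summing over $y$ multiplies weights by $e^{o(k)}$ when $t$ is bounded. So for each non-degenerate compact interval $B\subset(0,\infty)$, the weight of $\{t\in B\}$ is

$$\exp\Big(k\max_{t\in B}\big(\Phi(t)+\mu t\big)+o(k)\Big),$$

uniformly over bounded $\mu$.

Fix $h\in(0,t^*)$ with $\Phi(t^*-h)+\Phi(t^*+h)>2\Phi(t^*)$. Whatever $\mu$ is, the function $\Phi(t)+\mu t$ is larger at one of $t^*\pm h$ than at $t^*$, by a fixed margin. Hence there are $\delta\in(0,t^*)$ and $a_0>0$ such that, for large $k$,

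$$P(|t-t^*|\le\delta)\le e^{-a_0k}. \tag{15}$$

Put $X_0=\{t<t^*-\delta\}$ and $X_1=\{t>t^*+\delta\}$, and let $X_2$ be the event in (15). By (14), $X_0$ contains at most $(M+1)4^kk^{k(t^*-\delta)}$ bundles, and $f\le(e^\mu/k)^{k(t^*+\delta)}$ on $X_1$. By Cauchy–Schwarz, the left side of condition 3 is at most

$$e^{-a_0k}+e^{O(k)}k^{-\delta k}.$$

Finally, $y=0$ on $X_0$ and $y=M$ on $X_1$, except with conditional probability $O(e^{-(\kappa-\gamma)\delta\sqrt k})$. With (15), this bounds both $E(T-\phi)^2$ and $P(\chi\ne\phi)$ by a quantity of the same order. Also $f(X_0)\le1/2$ and $f(X_0)\to1/2$. For a small enough $a>0$ and all large $K$, Proposition 2 therefore applies with $\varepsilon_1=e^{-a\sqrt K}/100$ and $\varepsilon_2=e^{-aK}/100$. ∎
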